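# On Dating Multiple Clusters of Change-points in High Dimensional Non-Stationary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies panels whose change points arrive in clusters, each series leading or lagging an unknown reference date. It determines, up to constants, the minimax error for recovering all reference dates, in terms of the number of series, the size of the changes, and the width and spacing of the clusters. The noise may be nonstationary and mixing with unknown law, and the changes may be too small to detect in any single series. The paper then compares this error with the two classical ways of dating business cycles: averaging the series and dating the average, or dating each series and combining the dates. It finds the minimax rate of the first up to constants and of the second up to logarithms. Over a wide range of parameters both are polynomially suboptimal, whatever fixed weights or dating rules are used. A direct estimator, which weights each series using only data outside the window under examination, attains the optimal rate.

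## 1 Introduction

When an economy turns, its component series do not all turn in the same month. Their change points form a cluster, and a business cycle chronology assigns one reference date to each cluster. Two ways of doing so are in use. One may *average then date*, working with a few aggregates. Or one may *date then average*, locating the change in each series and combining the dates, as in [6] and [8]. Stock and Watson [15] examine both and define the reference date as the mode of the population distribution of individual turning points. They take the output of a dating algorithm as their data, so its error does not enter their analysis.

Song [14] recalls the two approaches and proposes to estimate the dates directly from the whole panel, by a group fused lasso. His analysis assumes exactly simultaneous changes. This leaves open the question behind the proposal: how accurately can a panel determine its reference dates, and does working directly gain anything over the classical approaches? We answer it, applying the definition of [15] to the true, unobserved change points.

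For exactly simultaneous changes there is a detailed theory of localization; see [2], [4], [11] and [13]. Much less is known when the dates vary. The authors of [9] study consistency of maximum likelihood for random change points. Theorem 4 of [5] shows that the first point selected by a weighted group fused lasso falls somewhere in the support of the dates. In a model of shifted curves, [7] estimates the density of the shifts from individual estimates, which is a form of dating first. The information lost by aggregation in regime-switching models is studied in [12]. If the true dates were observed, the problem would be mode estimation, whose rate is classical [16]. None of these works gives the optimal error for reference dates, or a limit on what dating first can achieve.

Our contributions are the following. *First*, we find the minimax error for an unknown number of clusters, with no logarithmic gap. One formula connects the simultaneous case to the case of observed dates and covers the regimes between them. *Second*, we attain it under nonstationary mixing noise, without estimating any feature of the noise law. *Third*, we find the minimax errors of both classical approaches, and hence when each should be used and when neither should.

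Several tools are borrowed. Multiplying contrasts from separated blocks to remove the bias due to noise is in the spirit of the trimmed statistics of [18]. The treatment of dating first follows the method of [1] and [3] for communication constraints. The likelihood bounds use hypercontractivity [10].

Section 2 gives the model and the estimator. Section 3 states the results, and Section 4 illustrates them. Complete proofs are in the appendix.

## 2 Problem Setup

### 2.1 Problem Specification

We observe $p$ series of length $n$,
$$Y_{jt}=\mu_j+\sum_{k=1}^s\theta_{jk}\mathbf 1\{t>U_{jk}\}+\varepsilon_{jt}.\tag{1}$$
The number $s\geqslant0$, the levels $\mu_j$ and the jumps $\theta_{jk}$ are unknown and nonrandom. The dates $U_{jk}$ are real, random and unobserved.

Fix $\alpha\geqslant2$, $A,B\geqslant1$ and $0<a\leqslant1/2$, and put $d=\lceil\alpha\rceil-1$. Let $\Phi$ be the class of densities $\varphi$ on $\mathbb R$ that vanish outside $[-1,1]$, satisfy $|\varphi^{(i)}|\leqslant A$ for $i\leqslant d$ and $|\varphi^{(d)}(y)-\varphi^{(d)}(y')|\leqslant A|y-y'|^{\alpha-d}$, and have a well-defined mode at zero:
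$$\varphi(0)-\varphi(y)\geqslant ay^2\ \ (|y|\leqslant1),\qquad -y\varphi'(y)\geqslant ay^2\ \ (|y|\leqslant a).\tag{2}$$
Skewness and secondary modes are allowed. We assume:

**A1** For every $j$, $(U_{jk}-\tau_k)/\Delta$ has an unknown density $\varphi_k\in\Phi$.

**A2** With $\tau_0=0$ and $\tau_{s+1}=n$, we have $\tau_{k+1}-\tau_k\geqslant5L$ for all $k$. Here $L$ is a power of two, $1\leqslant\Delta\leqslant L/64$ and $n\geqslant30L$.

**A3** $\Theta_k:=p^{-1}\sum_j\theta_{jk}^2\geqslant b^2$ and $\max_j|\theta_{jk}|\leqslant Bb$.

The targets are $s$ and the reference dates $\tau_1,\dots,\tau_s$.

**Remark I:** The width of a cluster is of order $\Delta$, and $b$ is the averaged minimum magnitude of [14]. Jumps may have either sign, and some may be zero. The dates of one series may depend on each other arbitrarily, so persistent leading indicators are covered. Setting $U_{jk}=\tau_k$ would give the piecewise constant case of [14].

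### 2.2 Distributional Assumptions on the Noise

**A4** The pairs $(U_{j\cdot},\varepsilon_{j\cdot})$ are independent over $j$, and $U_{j\cdot}$ is independent of $\varepsilon_{j\cdot}$.

**A5** $\mathsf E\exp(\sum_tc_t\varepsilon_{jt})\leqslant\exp(\sigma^2\sum_tc_t^2/2)$ for all $c\in\mathbb R^n$.

**A6** For all $j,t,i$, the joint law of $(\varepsilon_{ju})_{u\leqslant t}$ and $(\varepsilon_{ju})_{u\geqslant t+i}$ is within total variation distance $\beta(i)$ of the product of their laws, where $\beta$ is nonincreasing.

**Remark II:** The noise law may change with both $j$ and $t$. Assumption [A5] holds for Gaussian noise whose covariance matrix has norm at most $\sigma^2$. It also holds, for a suitable $\sigma$, for time-varying linear processes with independent, uniformly sub-Gaussian innovations and a summable envelope of coefficients. Assumption [A4] excludes common factors in the noise.

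### 2.3 The Estimator

The length $\ell=\sigma^2/b^2$ is the number of observations needed to see a jump in one series. Define
$$\Lambda=\begin{cases}\ell^2/\Delta,&\ell\leqslant\Delta,\\ \ell,&\Delta\leqslant\ell\leqslant L,\\ \ell^2/L,&\ell\geqslant L,\end{cases}\qquad N=\frac{p}{\log(n/L)},$$
$$\eta=\max\Big\{\frac1\Delta,\ N^{-\frac1{2\alpha+1}},\ \Big(\frac{\Lambda}{N\Delta}\Big)^{\frac1{2\alpha+3}}\Big\},\qquad R=\Delta\eta^{\alpha-1}+\frac\Lambda N.\tag{3}$$
Throughout, $c$ and $C$ are positive constants depending only on $\alpha,A,a,B$. The same holds for the large constants $K_1,K_2,K_3\geqslant2$ and the small constant $\eta_0$, which are fixed in the proof. Put $h=\lceil K_2\eta\Delta\rceil$ and $\delta=K_3\Lambda/N$. Let $H_0$ be the least power of two with $H_0\geqslant16\Delta+\delta$.

With $\psi_m(y)=y^m(1-|y|)_+$ for $m=0,\dots,d$, define an inner and an outer contrast:
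$$D_{jm}(t,H)=\sum_u\psi_m\Big(\frac{u-t}H\Big)(Y_{j,u+1}-Y_{ju}),\qquad W_j(t,\rho)=\frac1\rho\sum_{i=1}^\rho(Y_{j,t+\rho+i}-Y_{j,t-\rho+1-i}).$$
The first uses only times in $(t-H,t+H]$. The second uses only times outside $(t-\rho,t+\rho]$.

If $K_1\ell\geqslant\Delta$, set $w_j(t)=W_j(t,L)/b$. Otherwise use *screening weights*. Put $r=\lceil K_1\ell\rceil+2h$ and consider $W_j(t,\rho)$ for all $\rho\in\{r,2r,4r,\dots\}$ with $\rho\leqslant L$. Set $w_j(t)=1$ if all are at least $b/4$, $w_j(t)=-1$ if all are at most $-b/4$, and $w_j(t)=0$ otherwise. Finally, let
$$Q(t,H)=\frac1p\sum_jW_j(t,L)D_{j0}(t,H),\qquad S_m(t)=\frac1p\sum_jw_j(t)D_{jm}(t,h).$$

**Step 1.** Set $H=L/2$. Mark the multiples $t$ of $H/8$ in $[4L,n-4L]$ with $Q(t,H)\geqslant b^2/2$. Split them into groups at gaps longer than $2L$, and let $\hat s$ be the number of groups. In each group keep a maximizer of $Q(\cdot,H)$ and apply the remaining steps to it.

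**Step 2.** While $H>H_0$, halve $H$ and move to a maximizer of $Q(\cdot,H)$ among the multiples of $H/8$ within $2H$ of the current point. If $\eta>\eta_0$, output the final point and stop.

**Step 3.** Let $\tilde t$ maximize $Q(\cdot,h)$ among the multiples of $h$ within $18\Delta$ of the current point.

**Step 4.** For a multiple $t$ of $h$, let $P_t$ be the polynomial of degree at most $d$ with
$$\sum_u\psi_m\Big(\frac{u-t}h\Big)\int_u^{u+1}P_t(y)\,dy=S_m(t),\qquad m=0,\dots,d.\tag{4}$$
Let $t(y)$ be the multiple of $h$ nearest to $y$. Output the infimum of the $y\in[\tilde t-a\Delta/2,\tilde t+a\Delta/2]$ with $P'_{t(y)}(y)\leqslant0$, or the right endpoint if there is none.

## 3 Main Results and Their Implications

### 3.1 Optimal Recovery of the Reference Dates

Let $g=L/2$ if $\ell\geqslant\Delta$, and $g=\lceil\ell+\eta\Delta\rceil$ otherwise.

**Theorem 1** (Upper bound). *Suppose [A1]–[A6] hold and $N\geqslant C(1+\Lambda/L)$. With probability at least $1-(L/n)^2-Cnp\,\beta(g)$,*
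$$\hat s=s\qquad\text{and}\qquad\max_k|\hat\tau_k-\tau_k|\leqslant CR.$$

In the remaining results we take $a\leqslant1/16$ and $A$ larger than a constant depending on $\alpha$, so that $\Phi$ is rich enough.

**Theorem 2** (Lower bound). *Let $N\geqslant1$. For every estimator there is a model satisfying [A1]–[A6], with independent $\mathcal N(0,\sigma^2)$ noise and all $|\theta_{jk}|=b$, under which, with probability at least $1/4$,*
$$\hat s\neq s\qquad\text{or}\qquad\max_k|\hat\tau_k-\tau_k|\geqslant c\min(R,L).$$

**Remark III:** The minimax error is therefore of order
$$\Delta^{2-\alpha}+\Delta N^{-\frac{\alpha-1}{2\alpha+1}}+\Delta\Big(\frac\Lambda{N\Delta}\Big)^{\frac{\alpha-1}{2\alpha+3}}+\frac\Lambda N.$$
The first term comes from discrete time and is at most one period. The second would remain if the dates were observed. The fourth governs nearly simultaneous changes. The third is the cost of dates that are both dispersed and hidden in noise. The number of clusters enters only through $\log(n/L)$.

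By Theorem 2, the condition $N\gtrsim\Lambda/L$ is needed for any error of smaller order than $L$. Under geometric mixing the term $np\,\beta(g)$ is negligible once $g$ exceeds a large multiple of $\log(np)$. The estimator uses $b,\sigma,\Delta,L$ and the constants of the class; we do not treat adaptation to them.

**Remark IV:** Screening removes most series that change far from $t$ and would only add noise. Selecting series by their data would ordinarily distort the distribution of their dates, in a way that depends on the noise law. Here the selection ignores the window around $t$, and the data outside the window do not depend on where inside it the change occurs. Within the window, the density of dates is thus multiplied by an unknown positive constant. This leaves the sign of its derivative unchanged, and Step 4 uses only that sign.

### 3.2 The Price of Averaging First or Dating First

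We compare the approaches in a benchmark with no nuisance parameters in the levels, jumps or noise. Take $s=1$, $n=30L$, $\mu_j=0$, $\theta_{j1}=b$, independent $\mathcal N(0,\sigma^2)$ noise and $\ell\leqslant L$. Only $\tau=\tau_1$ and $\varphi_1$ are unknown.

- A *direct* estimator is any function of the panel.
- An *average-then-date* estimator is any function of at most $p^{2/5}$ aggregate series $(\sum_jc_{ij}Y_{jt})_{t\leqslant n}$ with nonrandom weights.
- A *date-then-average* estimator is any function of $T_1,\dots,T_p$, where $T_j\in\{1,\dots,n\}$ is computed from series $j$ by an arbitrary rule. The rules may differ across series. They and the final step may share a random seed independent of the data.

For each class, let $\mathcal R$ be the infimum of the $e$ for which some estimator in the class has $\sup\mathrm P(|\hat\tau-\tau|>e)\leqslant1/10$. Put $\omega=\log(np)$ and
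$$R_0(p)=\Delta^{2-\alpha}+\Delta p^{-\frac{\alpha-1}{2\alpha+1}},\qquad R_D(p)=R_0(p)+\Delta\Big(\frac{\Lambda\ell}{p\Delta^2}\Big)^{\frac{\alpha-1}{2\alpha+4}}+\sqrt{\frac{\Lambda\ell}p}.$$

**Theorem 3** (The three approaches). *In the benchmark, if $p\geqslant C\omega^5$, then*
$$\mathcal R_{\rm direct}\asymp R_0(p)+\Delta\Big(\frac\Lambda{p\Delta}\Big)^{\frac{\alpha-1}{2\alpha+3}}+\frac\Lambda p,\tag{5}$$
$$\mathcal R_{\rm average}\asymp R_0(p)+\Delta\Big(\frac\ell{p\Delta}\Big)^{\frac{\alpha-1}{2\alpha+3}}+\frac\ell p,\tag{6}$$
$$cR_D(p\omega^3)\leqslant\mathcal R_{\rm date}\leqslant CR_D(p/\omega^5).\tag{7}$$

**Remark V:** The lower bound in (7) covers least squares, Bayesian and Bry–Boschan dates, followed by any bias correction or deconvolution. Its proof uses only the number of values of $T_j$. Reporting a further $O(\log n)$ bits per series, such as a rounded standard error, does not change it. The rule attaining (7) is built for that purpose, and we do not claim that the usual dating rules attain it.

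## 4 An Illustration

Take $\alpha=2$ and $\Delta\geqslant p^{1/5}$. Let $\kappa=\Delta/\ell$ be the width of the cluster relative to the resolution of one series. Table 1 evaluates Theorem 3.

| Regime | Direct | Average first | Date first |
|---|---|---|---|
| $p\leqslant\kappa^{5/2}$ | $p^{-1/5}$ | $p^{-1/5}$ | $p^{-1/5}$ |
| $\kappa^{5/2}\leqslant p\leqslant\kappa^5$ | $p^{-1/5}$ | $(p\kappa)^{-1/7}$ | $p^{-1/5}$ |
| $1\leqslant\kappa^5\leqslant p$ | $(p\kappa^2)^{-1/7}$ | $(p\kappa)^{-1/7}$ | $(p\kappa^3)^{-1/8}$ |
| $p^{-1/2}\leqslant\kappa\leqslant1$ | $(p\kappa)^{-1/7}$ | $(p\kappa)^{-1/7}$ | $(p\kappa^2)^{-1/8}$ |
| $p^{-1}\leqslant\kappa\leqslant p^{-1/2}$ | $(p\kappa)^{-1/7}$ | $(p\kappa)^{-1/7}$ | $(p\kappa^2)^{-1/2}$ |
| $\kappa\leqslant p^{-1}$ | $(p\kappa)^{-1}$ | $(p\kappa)^{-1}$ | $(p\kappa^2)^{-1/2}$ |

Table 1: Order of $\mathcal R/\Delta$, omitting logarithms in the last column.

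If $\kappa=p^\gamma$ with $0<\gamma<1/5$, both classical approaches lose a power of $p$. In that range dating first is the better of the two when $p\ll\kappa^{13}$, and averaging first when $p\gg\kappa^{13}$. The last row describes nearly simultaneous changes: the optimal error is $\ell/p$, while dating first gives $\ell/\sqrt p$ up to logarithms.

## Appendix

### Proof of Theorem 1

Write $\Psi_{km}(t,H)=\mathsf E\,\psi_m((\lfloor U_{1k}\rfloor-t)/H)$. Consider three conditions, the last involving a constant $K$.

**E1** $|Q(t,H)-\sum_k\Theta_k\Psi_{k0}(t,H)|\leqslant b^2/20$ on the grid of Step 1. The same holds for all powers of two $H\in[H_0,L/4]$ and all multiples $t$ of $H/8$ within $3H$ of some $\tau_k$.

**E2** $|Q(t,h)-\Theta_k\Psi_{k0}(t,h)|\leqslant a^3b^2h/(100\Delta)$ for all $k$ and all multiples $t$ of $h$ within $35\Delta$ of $\tau_k$.

**E3** For all $k$ and all multiples $t$ of $h$ within $\Delta$ of $\tau_k$, there is $\vartheta(t)>0$ with
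$$\max_m|S_m(t)/\vartheta(t)-\Psi_{km}(t,h)|\leqslant K\eta^{\alpha+1}(1+|t-\tau_k|/h)^{3/4}.$$

**Non-probability part.** The following lemma is used again for Theorem 3.

**Lemma 1.** *Let $K_2$ be large and $\eta_0$ small. Run Steps 1–4 with arbitrary numbers $Q$ and $S_m$, any $\eta\geqslant1/\Delta$, and any $\delta\in[0,L/4]$. Assume E1. If $\eta\leqslant\eta_0$, assume also $\delta\leqslant\Delta$, E2 and E3. Then $\hat s=s$ and $\max_k|\hat\tau_k-\tau_k|\leqslant C(\Delta\eta^{\alpha-1}+\delta)$, where $C$ may depend on $K$ and $\eta_0$.*

*Proof.* For $H\geqslant16\Delta$ we have $|\lfloor U_{jk}\rfloor-\tau_k|\leqslant2\Delta\leqslant H/8$. So $\Psi_{k0}(t,H)$ is at least $3/4$ if $|t-\tau_k|\leqslant H/8$, at most $5/8$ if $|t-\tau_k|\geqslant H/2$, and zero if $|t-\tau_k|\geqslant9H/8$.

By E1, every point marked in Step 1 is within $9L/16$ of some $\tau_k$, and the grid point nearest each $\tau_k$ is marked. By [A2] the groups correspond to the clusters, so $\hat s=s$. Since $\Theta_k/8>2b^2/20$, each maximizer is within $H/2$ of its $\tau_k$.

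After $H$ is halved, the candidates lie within $3H$ of $\tau_k$ and include one within $H/8$. The same argument applies, and Step 2 ends within $H_0/2\leqslant16\Delta+\delta$ of $\tau_k$. This proves the lemma when $\eta>\eta_0$.

Now let $\eta\leqslant\eta_0$. Drop the index $k$ and let $f$ be the density of $U_{1k}$. We have $\eta\Delta\leqslant h\leqslant(K_2+1)\eta\Delta\leqslant\Delta/2$. The candidates in Step 3 lie within $35\Delta$ of $\tau$ and include one within $h$. As $\sum_u\psi_0((u-t)/h)=h$ and $|f'|\leqslant A/\Delta^2$, E2 gives
$$\Big|\frac{\Delta Q(t,h)}{h\Theta}-\varphi\Big(\frac{t-\tau}\Delta\Big)\Big|\leqslant\frac{a^3}{100}+\frac{Ah}\Delta.$$
Hence $\varphi(0)-\varphi((\tilde t-\tau)/\Delta)\leqslant a^3/50+3Ah/\Delta<a^3/16$ for small $\eta_0$. By (2), $|\tilde t-\tau|<a\Delta/4$. The search interval of Step 4 therefore contains $\tau$ and lies within $a\Delta$ of it.

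In the basis $((y-t)/h)^i$, the matrix of system (4) is $h\Gamma$, where $|\Gamma_{mi}-\int y^{m+i}(1-|y|)_+dy|\leqslant2/h$. The integrals form a positive definite matrix, so $\|\Gamma^{-1}\|\leqslant C$ for $h\geqslant K_2$.

Let $f_t$ be the Taylor polynomial of degree $d$ of $f$ at $t$. On $[t-h,t+h]$,
$$|f-f_t|\leqslant Ah^\alpha\Delta^{-\alpha-1},\qquad|f'-f_t'|\leqslant Ah^{\alpha-1}\Delta^{-\alpha-1}.$$
With $f$ in place of $P_t$, the left side of (4) is $\Psi_m(t,h)$. With $P_t/\vartheta(t)-f_t$ in place of $P_t$, it is therefore at most $C\eta^{\alpha+1}(1+|t-\tau|/h)^{3/4}$ in absolute value, by E3. Inverting $h\Gamma$ and differentiating gives, for $y$ in the search interval and $t=t(y)$,
$$\Big|\frac{P_t'(y)}{\vartheta(t)}-f'(y)\Big|\leqslant\frac{C\eta^{\alpha-1}}{\Delta^2}\Big(1+\frac{|y-\tau|}h\Big)^{3/4}\leqslant\frac{C'\eta^{\alpha-1}}{\Delta^2}+\frac{a|y-\tau|}{2\Delta^3}.$$
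The last step uses Young's inequality and $\eta^{\alpha-1}/h\leqslant1/\Delta$.

By (2), $f'(y)$ has the sign of $\tau-y$ and size at least $a|y-\tau|/\Delta^3$. So $P'_{t(y)}(y)$ has that sign whenever $|y-\tau|>(2C'/a)\Delta\eta^{\alpha-1}$. The output is within this distance of $\tau$. □

**Probability part.** Put $x=\log(n/L)=p/N$. By hypothesis we may assume $N\geqslant K_3$ and $\delta\leqslant L/4$.

Fix $t\in[2L,n-2L]$. At most one cluster meets $[t-2L,t+2L]$. Drop its index, and set $\theta_j=0$ if there is none. For $H\leqslant\rho\leqslant L$,
$$D_{jm}(t,H)=\theta_jV_j+e_j',\qquad W_j(t,\rho)=\theta_j\zeta_j+e_j(\rho).\tag{8}$$
Here $V_j=\psi_m((\lfloor U_j\rfloor-t)/H)$ vanishes unless $|U_j-t|\leqslant H$. The factor $\zeta_j\in[0,1]$ equals one if $|U_j-t|\leqslant\rho$ and zero if $|U_j-t|\geqslant2\rho$. Since $\psi_m$ is 1-Lipschitz, [A5] shows that $e_j'$ and $e_j(\rho)$ are centered and sub-Gaussian, with variance proxies $2\sigma^2/H$ and $2\sigma^2/\rho$.

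*Decoupling.* For a given statistic, let $\mathrm P^*$ be the law under which the noise in $(t-H,t+H]$ is replaced, in each series, by an independent copy. Apply [A6] twice to make the left, inner and right blocks independent, and once more to rejoin the left and right blocks. This shows that the laws of the statistic under $\mathrm P$ and $\mathrm P^*$ differ by at most $3p\beta(\rho-H+1)$, where $\rho$ is the smallest outer scale used.

In every case $\rho-H+1\geqslant g$. Conditions E1–E3 involve at most $Cn$ statistics. At a total cost of $Cnp\,\beta(g)$, we may thus bound each deviation under its own $\mathrm P^*$.

*Linear weights.* Since $\zeta_jV_j=V_j$,
$$W_j(t,L)D_{jm}(t,H)-\theta_j^2\mathsf EV_j=\theta_j^2(V_j-\mathsf EV_j)+\theta_jV_je_j(L)+W_j(t,L)e_j'.$$
Under $\mathrm P^*$ this is centered. Its sub-exponential norm is at most
$$C\Big\{b^2\min\Big(1,\frac\Delta H\Big)+\Big(b+\frac\sigma{\sqrt L}\Big)\frac\sigma{\sqrt H}\Big\}\leqslant Cb^2\sqrt{\frac{\Delta+\Lambda}H},$$
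because $\ell+\ell^2/L\leqslant2(\Delta+\Lambda)$. Bernstein's inequality [17, Section 2.8] gives
$$\mathrm P^*\Big(\Big|\frac1p\sum_jW_jD_{jm}-\Theta\Psi_m\Big|>yb^2\Big)\leqslant2e^{-cx\min(\lambda,\sqrt{\lambda N})},\qquad\lambda=\frac{Ny^2H}{\Delta+\Lambda}.\tag{9}$$

*For E1*, take $y=1/20$ and $H=2^iH_0$. Then $\lambda\geqslant c2^iK_3$, and each scale has at most $16e^x$ points. The failure probabilities sum to at most $Ce^x\sum_{i\geqslant0}\exp(-c2^{i/2}K_3x)$. This is at most $e^{-2x}/3$ for large $K_3$.

From now on let $\eta\leqslant\eta_0$. By (3),
$$1\leqslant N\eta^{2\alpha+1},\qquad\Lambda/\Delta\leqslant N\eta^{2\alpha+3}.\tag{10}$$
In particular $\delta\leqslant\Delta$ for small $\eta_0$.

*For E2*, we have $y\geqslant c\eta$ and $H=h$, so (10) gives $\lambda\geqslant c\eta^{2-2\alpha}\geqslant c\eta^{-2}$. The failure probabilities sum to at most $Ce^x\eta^{-1}e^{-cx/\eta}$. This is at most $e^{-2x}/3$ for small $\eta_0$.

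*For E3*, it suffices to find $\vartheta(t)\geqslant b/(4B)$ such that, for all $m$ and $z\geqslant1$,
$$\mathrm P^*\big(|S_m(t)-\vartheta(t)\Psi_m(t,h)|>zb\eta^{\alpha+1}\big)\leqslant4e^{-czx}.\tag{11}$$
Indeed, take $z=K(1+|t-\tau_k|/h)^{3/4}/(4B)$ and sum over $t$, $m$ and $k$. The sum is at most $e^{-2x}/3$ for large $K$.

If $K_1\ell\geqslant\Delta$, then $\Lambda\geqslant\Delta/K_1^2$. Taking $y=z\eta^{\alpha+1}$ in (9) gives $\lambda\geqslant cz^2$ by (10). So (11) holds with $\vartheta=\Theta/b$.

Suppose instead $K_1\ell<\Delta$, so that $\Lambda=\ell^2/\Delta$ and $r\leqslant3\Delta$. On $\{|U_j-t|\leqslant h\}$, every screening contrast equals $\theta_j+e_j(\rho)$. On this event $w_j(t)$ therefore coincides with a function $w_j^0$ of the outer noise alone. It follows that
$$\mathsf E^*S_m(t)=\vartheta(t)\Psi_m(t,h),\qquad\vartheta(t)=\frac1p\sum_j\theta_j\mathsf Ew_j^0,$$
with the same $\vartheta(t)$ for all $m$.

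We have $\mathrm P(|e_j(\rho)|\geqslant b/4)\leqslant2e^{-\rho/(64\ell)}$. Choose $K_1$ so that these bounds sum to at most $1/(4B)$ over $\rho=r,2r,\dots$. When all $|e_j(\rho)|<b/4$, the product $\theta_jw_j^0$ is nonnegative, and it equals $|\theta_j|$ if $|\theta_j|\geqslant b/2$. Thus $\theta_j\mathsf Ew_j^0$ is at least $|\theta_j|/2$ if $|\theta_j|\geqslant b/2$, and at least $-b/(8B)$ otherwise. By [A3],
$$\frac1p\sum_j|\theta_j|\mathbf 1\{|\theta_j|\geqslant b/2\}\geqslant\frac{3b}{4B}.$$
Hence $\vartheta(t)\geqslant b/(4B)$.

Next, few series are selected. If $2\rho\leqslant|U_j-t|<4\rho$ for a screening scale $\rho$, then $w_j(t)\neq0$ requires $|e_j(\rho)|\geqslant b/4$. Since $|U_j-t|\leqslant2\Delta$ and $U_j$ has density at most $A/\Delta$,
$$\mathrm P(w_j(t)\neq0)\leqslant\frac{4Ar}\Delta+\sum_\rho\frac{8A\rho}\Delta e^{-\rho/(64\ell)}\leqslant\pi:=\frac{C(\ell+h)}\Delta.$$

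Split $S_m(t)$ according to (8), and put $y=z\eta^{\alpha+1}/2$. The variables $w_j\theta_jV_j$ are bounded by $Bb$ and have variance at most $Cb^2\eta$. By Bernstein's inequality and (10), their average deviates from its mean by more than $yb$ with probability at most
$$2e^{-cp\min(y^2/\eta,\,y)}\leqslant2e^{-czx}.$$

For the noise part, whenever $\gamma^2\sigma^2\leqslant h$,
$$\mathsf E^*e^{\gamma w_je_j'}\leqslant1+\pi(e^{\gamma^2\sigma^2/h}-1)\leqslant e^{2\pi\gamma^2\sigma^2/h}.$$
Chernoff's bound gives
$$\mathrm P^*\Big(\Big|\frac1p\sum_jw_je_j'\Big|>yb\Big)\leqslant2\exp\Big\{-cp\min\Big(\frac{y^2h}{\pi\ell},\ y\sqrt{\frac h\ell}\Big)\Big\}.$$
By (10), $\pi\ell/h\leqslant C(\Lambda/h+h/\Delta)\leqslant CN\eta^{2\alpha+2}$. Also $y\sqrt{h/\ell}\geqslant z\eta^{\alpha+3/2}/2\geqslant z/(2N)$. The exponent is therefore at least $czx$. This proves (11), and Lemma 1 completes the proof. □

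### Proof of Theorem 2

Rescale so that $\sigma=1$ and $\ell=b^{-2}$. Put $\operatorname{sep}(z)=\Delta\min(z^{\alpha-1},z)$.

**Lemma 2.** *Let $\tau\in\mathbb Z+1/2$ and $z>0$. There are distribution functions $F_0,F_1$ of the form required by [A1], with modes $\tau$ and $\tau'$, such that:*

1. *$c\operatorname{sep}(z)\leqslant\tau'-\tau\leqslant z\Delta$, and $F_0'\geqslant3/(4\Delta)$ within $\Delta/2$ of $\tau$;*
2. *$G=F_1-F_0$ vanishes outside $(\tau-2z\Delta,\tau+2z\Delta)$, and $|G|\leqslant\min(z,1)^{\alpha+1}$;*
3. *$\chi^2(F_1\|F_0)\leqslant Cz^{2\alpha+1}$ if $z\leqslant1/4$.*

*Proof.* Fix a smooth even density $\varphi_0$ supported in $[-3/4,3/4]$, nonincreasing on $[0,\infty)$ and equal to $1-y^2$ on $[-1/2,1/2]$. Let $F_0$ have density $\Delta^{-1}\varphi_0((\cdot-\tau)/\Delta)$.

Fix a smooth $\phi$ supported in $[-1,1]$ and equal to $y^2/2$ on $[-1/2,1/2]$. For $z\leqslant1/4$, define $F_1$ by replacing $\varphi_0(y)$ with $\varphi_0(y)+c_1z^\alpha\phi'(y/z)$. For small $c_1$ this is a density with bounded Hölder norm. Its second derivative is at most $-1$ on $[-1/2,1/2]$, and it equals $\varphi_0$ outside $[-z,z]$. Its mode is $c_1z^{\alpha-1}/2\leqslant1/8$. Recentered at the mode, it belongs to $\Phi$. The three properties follow by direct integration.

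For $1/4<z<1$ use the pair for $z=1/4$. For $z\geqslant1$ take $F_1=F_0(\cdot-z\Delta)$. □

The interval in part 2 contains at most $8z\Delta$ integers, and none if $z\Delta\leqslant1/4$. In particular,
$$\|G\|^2:=\sum_{u\in\mathbb Z}G(u)^2\leqslant8\Delta\min(z^{2\alpha+3},z).\tag{12}$$

Let $\mathbb P_u$ be the law of one series $X_t=\xi b\mathbf 1\{u<t\leqslant M\}+\varepsilon_t$, with standard Gaussian noise and fixed $M$. Take $\xi=1$ if $\ell\leqslant L$, and a uniform random sign otherwise. Let $\mathbb P_F$ be the mixture over $u=\lfloor U\rfloor$ with $U\sim F$. Summation by parts gives
$$\mathbb P_{F_1}-\mathbb P_{F_0}=\sum_uG(u)(\mathbb P_{u-1}-\mathbb P_u).\tag{13}$$

**Lemma 3.** *Let $J=\{u_-,\dots,u_+\}$ with $u_+\leqslant M$, and let $G$ be any sequence vanishing outside $(u_-,u_+]$. Consider two cases.*

*(i) $\ell\leqslant L$, $q\geqslant4$, $q(u_+-u_-)\leqslant48\ell$, and $\nu=\mathbb P_{u_+}$.*

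*(ii) $\ell>L$, $q=4$, $M-u_-\leqslant10L$, and $\nu$ is the law of pure noise.*

*Put $Z_u=d\mathbb P_u/d\nu$. In both cases $\|1/Z_u\|_{L^q(\nu)}\leqslant C$ for $u\in J$, and*
$$\Big\|\sum_uG(u)(Z_{u-1}-Z_u)\Big\|^2_{L^q(\nu)}\leqslant\frac{Cq}\ell\min\Big(1,\frac L\ell\Big)\|G\|^2.$$

*Proof.* Let $u^*=u_+$ in case (i) and $u^*=M$ in case (ii). Under $\nu$ the coordinates in $(u_-,u^*]$ are standard Gaussian, and
$$Z_u=\mathsf E_\xi\exp(\xi\langle m_u,X\rangle-|m_u|^2/2),\qquad m_u=b\mathbf 1_{(u,u^*]}.$$
Jensen's inequality gives $\|1/Z_u\|_q\leqslant\exp((q+1)|m_u|^2/2)\leqslant C$.

Define $Z_u'$ in the same way with $b'=b\sqrt{q-1}$. The Ornstein–Uhlenbeck operator with correlation $(q-1)^{-1/2}$ maps $Z_u'$ to $Z_u$. By Nelson's theorem [10], it is a contraction from $L^2$ to $L^q$. It is therefore enough to bound the $L^2$ norm of $\sum_uG(u)(Z'_{u-1}-Z'_u)$.

We have $\mathsf E_\nu Z_u'Z_v'=\mathcal K(b'^2(u^*-\max(u,v)))$, with $\mathcal K=\exp$ in case (i) and $\mathcal K=\cosh$ in case (ii). So the increments $Z'_{u-1}-Z'_u$ are orthogonal, with squared norms at most $b'^2\mathcal K'(b'^2(u^*-u_-))$. This is at most $Cq/\ell$ in case (i) and $CL/\ell^2$ in case (ii). □

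**Lemma 4.** *Take the pair of Lemma 2 with $z\Delta\leqslant L$, and suppose that $z\leqslant1/4$ or $z\Delta\leqslant\ell$. Let the observation times cover $[\tau-3L,M]$, where $M\geqslant\tau+3L$. If $\ell>L$, suppose also $M\leqslant\tau+7L$. Then*
$$\chi^2(\mathbb P_{F_1}\|\mathbb P_{F_0})\leqslant C\frac\Delta\Lambda\min(z^{2\alpha+3},z).$$
*The divergence is also at most $Cz^{2\alpha+1}$ if $z\leqslant1/4$, and it is zero if $z\Delta\leqslant1/4$.*

*Proof.* The last two claims follow from data processing and from (13). If $z\Delta>\ell$, then $z\leqslant1/4$ and $\Delta/\Lambda=\Delta^2/\ell^2\geqslant z^{-2}$, so the first claim follows as well.

It remains to treat $1/4<z\Delta\leqslant\lambda$, where now $\lambda=\min(\ell,L)$. Let $J$ consist of the integers within $2\lambda+1$ of $\tau$. Lemma 3 applies with $q=4$. Under $F_0$, the event $\lfloor U\rfloor\in J$ has probability $\pi\geqslant c\min(1,\ell/\Delta)$. Hence $d\mathbb P_{F_0}/d\nu\geqslant\pi\bar Z$, where $\bar Z$ is a convex combination of the $Z_u$ with $u\in J$. By convexity, $\|1/\bar Z\|_2\leqslant C$. By (13) and Cauchy–Schwarz,
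$$\chi^2\leqslant\frac1\pi\Big\|\sum_uG(u)(Z_{u-1}-Z_u)\Big\|_4^2\,\|1/\bar Z\|_2\leqslant\frac{C\min(1,L/\ell)}{\ell\min(1,\ell/\Delta)}\|G\|^2=\frac{C\|G\|^2}\Lambda.$$
Now apply (12). □

To prove the theorem, take $I=\lfloor(n-5L)/(12L)\rfloor\geqslant2$ consecutive blocks of length $12L$, and set $\mu_j=0$. In block $i$, place an opening cluster $5L+1/2$ after its start, with jumps $\xi_{ji}b$. Place a closing cluster $6L$ later, with jumps $-\xi_{ji}b$. Both have shape $\varphi_0$. The $\xi_{ji}$ are independent copies of $\xi$, and all dates are independent. A lower bound averaged over the signs implies one for some fixed signs.

Reveal the closing dates. The blocks are independent, and given its closing date, each block of each series is the experiment of Lemma 4.

Under hypothesis $0$, all opening clusters have law $F_0$. Under hypothesis $i$, block $i$ has $F_1$ instead. All hypotheses satisfy [A2] if $z\Delta\leqslant L$. Let $\chi^2$ denote the bound from Lemma 4. Under hypothesis $0$ the $I$ likelihood ratios are independent, so their average has variance at most $(e^{p\chi^2}-1)/I$.

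If $p\chi^2\leqslant\frac12\log I$, this variance is at most $1/4$. Hypothesis $0$ is then within total variation $1/4$ of the mixture of the others. Every estimator must err by at least $(\tau'-\tau)/2$, or miscount, with probability at least $3/8$ under some hypothesis.

Since $\log I\geqslant c\log(n/L)$, it suffices that $N\chi^2$ be a small constant. Let $z_*$ solve $\min(z^{2\alpha+3},z)=\Lambda/(N\Delta)$. For small $c_2\leqslant1/4$, Lemma 4 permits each of
$$z=\frac1{4\Delta},\qquad z=c_2N^{-\frac1{2\alpha+1}},\qquad z=c_2\min(z_*,L/\Delta).\tag{14}$$
For the last choice, $z>1/4$ implies $z_*\Delta=\Lambda/N>\Delta$, and then $z\Delta\leqslant\min(\Lambda,L)\leqslant\ell$, as the lemma requires. The largest of the three values of $\operatorname{sep}(z)$ is at least $c\min(R,L)$. □

### Proof of Theorem 3

Again take $\sigma=1$. In the benchmark, $\xi=1$, $M=n$ and $\Lambda=\ell\min(1,\ell/\Delta)$.

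**Lower bounds.** By Pinsker's inequality, $\mathcal R\geqslant c\operatorname{sep}(z)$ whenever a pair from Lemma 2 gives laws of the available data with Kullback–Leibler divergence at most $1/2$. Lemma 4 and the choices (14), with $N=p$, give the lower bound in (5). In particular, all three errors are at least $cR_0(p)$.

*Averaging first.* We may assume that the $k\leqslant p^{2/5}$ weight vectors are orthonormal. Given the dates, the aggregates are Gaussian with identity covariance. Couple $U_j\sim F_0$ and $U_j'\sim F_1$ by their quantiles, independently over $j$. The variables $\mathbf 1\{t>U_j'\}-\mathbf 1\{t>U_j\}$ have mean $G(t)$ and second moment $|G(t)|$. By joint convexity, the divergence is at most
$$\frac1{2\ell}\sum_t\big(pG(t)^2+k|G(t)|\big)\leqslant\frac{4z\Delta}\ell\big(p\min(z,1)^{2\alpha+2}+k\min(z,1)^{\alpha+1}\big).$$

Let $z_A$ solve $\min(z^{2\alpha+3},z)=\ell/(p\Delta)$. If $z_A\leqslant p^{-1/(2\alpha+1)}$, then $\operatorname{sep}(z_A)\leqslant R_0(p)$ and there is nothing to prove. Otherwise $p\min(z_A,1)^{\alpha+1}\geqslant p^{2/5}\geqslant k$. For $z=z_A/16$ the divergence is then at most $1/2$. This gives the lower bound in (6).

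*Dating first.* Put $q=\log n\geqslant4$. Let $z_D$ solve $\min(z^{2\alpha+4},z^2)=\Lambda\ell/(pq^3\Delta^2)$. Take $z=c_3z_D$ with $c_3\leqslant1/4$ small, and put $H=z\Delta$ and $\lambda=\ell/q$. It suffices to find a pair with divergence at most
$$\frac{Cpq^3\Delta^2}{\Lambda\ell}\min(z^{2\alpha+4},z^2)\leqslant Cc_3^2.\tag{15}$$

If $H\leqslant1/4$, the two laws coincide. Note that $H\leqslant L$, and that $z>1/4$ implies $H\leqslant\sqrt{\Lambda\ell}\leqslant\ell$, so Lemma 4 applies. If $H\geqslant\lambda$, multiplying its bound by $p$ and by $qH/\ell\geqslant1$ gives (15), even for the full panel.

Suppose $1/4<H<\lambda$. Let $\tau^0=15L+1/2$, and let $J$ consist of the integers within $6\lambda$ of $\tau^0$. Case (i) of Lemma 3 applies. Center a pair $(F_0^i,F_1^i)$ at each point $\tau^0+i\lceil4H\rceil$ of $[\tau^0,\tau^0+\lambda]$. There are $I\geqslant\lambda/(8H)$ pairs. Their differences $G_i$ have disjoint supports in $(u_-,u_+]$ and a common norm $\|G\|$.

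Fix a series $j$ and the seed, and let $E$ be a level set of $T_j$. Hölder's inequality and $\|1/Z_u\|_q\leqslant C$ give $\mathbb P_u(E)\geqslant c\,\nu(E)^{1+1/q}$ for $u\in J$. Under each $F_0^i$, the event $\lfloor U\rfloor\in J$ has probability at least $c\min(1,\lambda/\Delta)\geqslant c\Lambda/(q\ell)$. Hence
$$\mathbb P_{F_0^i}(E)\geqslant\frac{c\Lambda}{q\ell}\,\nu(E)^{1+1/q}.\tag{16}$$
Apply (13), Hölder's inequality and Lemma 3 to $\sum_i\gamma_iG_i$, and take the supremum over unit vectors $\gamma$. This gives
$$\sum_i\big(\mathbb P_{F_1^i}(E)-\mathbb P_{F_0^i}(E)\big)^2\leqslant\frac{Cq}\ell\|G\|^2\,\nu(E)^{2-2/q}.\tag{17}$$

There are at most $n$ level sets, so $\sum_E\nu(E)^{1-3/q}\leqslant n^{3/q}=e^3$. Divide (17) by (16) and sum over the non-null sets $E$. The $\chi^2$ divergences between the two laws of $T_j$ then sum over $i$ to at most $Cq^2\|G\|^2/\Lambda$.

Given the seed, the $T_j$ are independent. Bound each Kullback–Leibler divergence by $\chi^2$, sum over $j$, and average over the seed and over $i$. Some pair has divergence at most
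$$\frac{Cpq^2\|G\|^2}{\Lambda I}\leqslant\frac{Cpq^3H\|G\|^2}{\Lambda\ell}.$$
By (12) this gives (15). Since $q\leqslant\omega$, the lower bound in (7) follows.

**Upper bounds.** Theorem 1 with $\beta=0$ gives the upper bound in (5).

For the other two, suppose we have estimates $\hat\Psi_m(t,H)$ of $\Psi_m(t,H)$ with mean squared error at most $v(H)$. Run Steps 1–4 with $Q=b^2\hat\Psi_0$ and $S_m=\hat\Psi_m(\cdot,h)$. By Chebyshev's inequality, with $\vartheta=1$, conditions E1, E2 and E3 fail with probabilities at most
$$C\sum_Hv(H),\qquad C\eta^{-3}v(h),\qquad CK^{-2}\eta^{-2\alpha-2}v(h).$$
The sum runs over the powers of two in $[H_0,L/2]$. Take $K$ large and $\eta_0$ small. Lemma 1 then gives error $C(\Delta\eta^{\alpha-1}+\delta)$ with probability at least $9/10$, provided its conditions on $\delta$ hold and
$$\sum_Hv(H)\leqslant c_4,\qquad v(h)\leqslant C\eta^{2\alpha+2}\ \text{ when }\eta\leqslant\eta_0,\tag{18}$$
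for a small constant $c_4$.

*Averaging first.* The estimate $\hat\Psi_m=(pb)^{-1}\sum_jD_{jm}$ depends only on the cross-sectional mean. By (8) it is unbiased, with
$$v(H)\leqslant\frac Cp\Big\{\min\Big(\frac H\Delta,\frac\Delta H\Big)+\frac\ell H\Big\}.$$
Define $\eta$ and $\delta$ as in Section 2.3, with $(\ell,p)$ in place of $(\Lambda,N)$. Then $\sum_Hv(H)\leqslant C(1/p+1/K_3)$ and $v(h)\leqslant C\eta^{2\alpha+2}$. The conditions on $\delta$ hold as before. This proves (6).

*Dating first.* Put $p'=p/\omega^5$ and
$$\eta=\max\Big\{\frac1\Delta,\ p'^{-\frac1{2\alpha+1}},\ \Big(\frac{\Lambda\ell}{p'\Delta^2}\Big)^{\frac1{2\alpha+4}}\Big\},\qquad\delta=K_3\sqrt{\Lambda\ell/p'}.$$
Then $\delta\leqslant L/4$ for large $p'$, and $\delta\leqslant K_3\Delta\eta^{\alpha+2}\leqslant\Delta$ if $\eta\leqslant\eta_0$.

The procedure uses $n_0\leqslant C\omega$ pairs $(H,m)$. At scale $H$ it queries a grid in $[2L,n-2L]$ whose spacing $g_H\geqslant2$ is $H/8$, or $h$ when $H=h$. Set
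$$\rho=H+\lceil160\ell\omega\rceil,\qquad M_H=\lceil30\rho/g_H\rceil,\qquad\bar D=2b\sqrt{\rho/H}.$$
Split the grid into $M_H$ classes according to $t/g_H$ modulo $M_H$. Points of one class are at least $30\rho$ apart. The seed assigns to each series, independently and uniformly, a pair $(H,m)$ and then a class.

Say that $t$ *passes* for series $j$ if $\rho>L$, or if $\rho\leqslant L$ and $W_j(t,\rho)\geqslant b/2$. The series takes the first passing $t$ in its class. It draws a sign whose conditional mean is $D_{jm}(t,H)/\bar D$, truncated to $[-1,1]$. It reports $T_j=t$ for a negative sign and $T_j=t+1$ for a positive one. If no point passes, it reports $T_j=1$.

Both $t$ and the sign can be read from $T_j$ and the seed. Let $\hat\Psi_m(t,H)$ be $n_0M_H\bar D/(pb)$ times the sum of the signs reported for $(t,H,m)$.

Fix $j$ and $(t,H,m)$. Outside an event of probability at most $(np)^{-8}$, we have $|D_{jm}(t,H)|\leqslant\bar D$ and, if $\rho\leqslant L$, $|e_j(\rho)|<b/2$ at every grid point. In that case no truncation occurs, at most one point of each class passes, and $t$ passes if $|U_j-t|\leqslant H$. Also, whether $t$ passes is independent of $e_j'$. By (8) and Cauchy–Schwarz on the exceptional event, the bias of $\hat\Psi_m(t,H)$ is at most $(np)^{-2}$.

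The probability that $t$ passes is at most $C\min(1,\rho/\Delta)$. Hence
$$v(H)\leqslant\frac{Cn_0M_H\bar D^2}{pb^2}\min\Big(1,\frac\rho\Delta\Big)\leqslant\frac{C\omega^4}p\Big\{\min\Big(1,\frac H\Delta\Big)+\frac{\Lambda\ell}{H^2}\Big\}.$$
It follows that $\sum_Hv(H)\leqslant C(1/p'+1/K_3^2)$ and $v(h)\leqslant C\eta^{2\alpha+2}$. So (18) holds, and the error is at most $CR_D(p')$. □
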